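# Lagrange Dual Problems with Convex Constraints on the Multipliers: The Exact Number of Perturbation Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the Lagrange dual of a consistent convex program with $k$ constraints, with the multipliers confined to a nonempty closed convex subset $\Lambda$ of the nonnegative orthant. For a polytope $\Lambda$, Blair and Jeroslow expressed the value of this dual through the perturbation function of the program and the support function of $\Lambda$. For unbounded polyhedra they stated a limiting formula with one direction of perturbation. We show that the latter formula is false, already for $k=3$, and we determine what replaces it.

A formula with $r$ directions is valid for every consistent convex program if and only if $\Lambda$ is "polyhedral at infinity," as all polyhedra and compact convex sets are, and $r\ge\rho(\Lambda)$. Here $\rho(\Lambda)\le k-1$ is an explicit integer, equal to zero for bounded $\Lambda$. If $\Lambda$ is unbounded and contains a strictly positive vector, $\rho(\Lambda)$ is the largest codimension of an unbounded exposed face containing such a vector. For each $\Lambda$ polyhedral at infinity, the values obtained with $0,1,\dots,\rho(\Lambda)$ directions can be any nonincreasing sequence of real numbers.

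**Key Words:**

1) Lagrange duality
2) Surrogate constraints
3) Separation of convex sets

---

We are given convex functions $f,g_1,\dots,g_k:S\to R$ on a nonempty convex set $S$ in a real vector space. With $g=(g_1,\dots,g_k)$, the primal program is

$$\text{minimize } f(x)\quad\text{subject to } g(x)\le 0,\ x\in S. \tag{P}$$

By a *program* we always mean one of this form that has a feasible point. No continuity or constraint qualification is assumed. Its dual function and its perturbation function are

$$q(\lambda)=\inf_{x\in S}\{f(x)+\lambda g(x)\}\quad(\lambda\ge0),\qquad p(u)=\inf\{f(x)\mid x\in S,\ g(x)\le u\}.$$

We write $v(P)=p(0)$ and $v(D)=\sup_{\lambda\ge0}q(\lambda)$, so that $v(D)\le v(P)<+\infty$.

Throughout, $\Lambda\subseteq R^k_+$ is nonempty, closed and convex. The principal case is $\Lambda=\{\lambda\ge0\mid A\lambda\le b\}$. Put

$$L^*=\sup_{\lambda\in\Lambda}q(\lambda),\qquad V(u)=\sup_{\lambda\in\Lambda}u\lambda,\qquad U=\{u\mid V(u)<+\infty\}.$$

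Blair and Jeroslow [1, Theorem 1] proved that, when $\Lambda$ is a polytope, $L^*$ is attained and

$$L^*=\inf_{u\in U}\{V(u)+p(u)\}. \tag{1}$$

For an arbitrary polyhedron they asserted [1, Theorem 4] that

$$L^*=\inf_{u\in U}\ \lim_{\beta\searrow0}\ \inf_{\alpha\ge0}\{\alpha V(u)+p(\alpha u+\beta e)\}, \tag{2}$$

where $e=(1,\dots,1)$. We treat both formulas together. For $u^0,\dots,u^r\in U$, let

$$\Phi(u^0;u^1,\dots,u^r)=\lim_{\beta\searrow0}\ \inf_{\alpha\in R^r_+}\Big\{V(u^0)+\sum_{j=1}^r\alpha_jV(u^j)+p\Big(u^0+\sum_{j=1}^r\alpha_ju^j+\beta e\Big)\Big\} \tag{3}$$

and

$$J_r=\inf\{\Phi(u^0;u^1,\dots,u^r)\mid u^0,\dots,u^r\in U\}. \tag{4}$$

The limit exists in the extended reals, since $p$ is nonincreasing.

Our main result, Theorem 3, determines all pairs $(\Lambda,r)$ for which $L^*=J_r$ holds for every program. Its positive half, Theorem 1, contains the theorem of [1] on polytopes and extends it to all polyhedra and to some curved unbounded sets. Theorem 2 shows that, with too few directions, the error can be prescribed at will. In particular (2) is false in general, and Corollary 2 identifies the polyhedra for which it is true.

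It is standard in conjugate duality [12] that $L^*=\lim_{\beta\searrow0}\inf_{u\in U}\{V(u)+p(u+\beta e)\}$. In that formula the direction of $u$ may change with $\beta$, whereas in (2) and (4) finitely many directions are fixed before the limit is taken. Fixing them amounts to aggregating the constraints on $\lambda$, as in the surrogate and composite duals of Greenberg and Pierskalla [6] and Glover [5]. For a polyhedron, Helly's theorem gives the general bound of $k$ aggregations. We obtain the exact number for each $\Lambda$.

The closest earlier work known to us concerns a single multiplier vector or a single hyperplane. Borwein, Burachik and Yao [2] characterize identities like (1) by closedness conditions on the given functions. Ernst and Volle [4] characterize the feasible sets that have no Lagrange duality gap for any objective. Klee [9] gives maximal theorems on separation by one hyperplane.

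## Section 1: $\Lambda$ is polyhedral at infinity

The first two lemmas are standard conjugate duality, and they hold for every $\Lambda$. We include proofs that allow for infinite values. Write $0^+\Lambda$ for the recession cone of $\Lambda$. It lies in $R^k_+$, and $d\in0^+\Lambda$ if and only if $ud\le0$ for all $u\in U$.

**Lemma 1:** Let $u^0,\dots,u^r\in U$ and $Q=\{\lambda\ge0\mid u^j\lambda\le V(u^j),\ 1\le j\le r\}$. Then

$$\Phi(u^0;u^1,\dots,u^r)\ge q(\lambda)+V(u^0)-u^0\lambda\quad\text{for all }\lambda\in Q, \tag{5}$$

$$\Phi(0;u^1,\dots,u^r)=\sup_{\lambda\in Q}q(\lambda). \tag{6}$$

**Proof:** For $\lambda\ge0$ we have $p(w)\ge q(\lambda)-\lambda w$. Substituting this in (3) gives (5), and hence "$\ge$" in (6).

For the reverse inequality, put

$$\varphi(w)=\inf_{\alpha\ge0}\Big\{\sum_j\alpha_jV(u^j)+p\Big(\sum_j\alpha_ju^j+w\Big)\Big\}.$$

This function is convex and nonincreasing, and $\varphi(0)\le p(0)<+\infty$. By monotonicity, the left side of (6) is the value at $0$ of the lower semicontinuous hull of $\varphi$. We may assume that this value is finite. The hull is then proper, and so is the supremum of its affine minorants.

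Thus, for any real $L$ below the left side of (6), there is $\lambda$ with $\varphi(w)\ge L-\lambda w$ for all $w$. Taking $w=g(x)-\sum_j\alpha_ju^j+y$, we get

$$f(x)+\lambda g(x)+\sum_j\alpha_j\big(V(u^j)-u^j\lambda\big)+\lambda y\ge L$$

for all $x\in S$, $\alpha\ge0$ and $y\ge0$. This forces $\lambda\in Q$ and $q(\lambda)\ge L$.

Q.E.D.

Since $\Lambda\subseteq Q$, and since a zero direction can always be appended in (3), it follows that

$$v(D)\ge J_0\ge J_1\ge\cdots\ge L^*. \tag{7}$$

Define the cone

$$K=\{d\in0^+\Lambda\mid d\,g(x)\ge0\text{ for all }x\in S\}.$$

**Lemma 2:** If $K=\{0\}$, then (1) holds, $L^*$ is attained, and $J_0=L^*$.

**Proof:** The function $\psi(w)=\inf_{u\in U}\{V(u)+p(u+w)\}$ is convex. It satisfies $L^*\le J_0\le\psi(0)$ and $\psi(g(x)-u)\le f(x)+V(u)$.

Suppose $0$ is not interior to $\{w\mid\psi(w)<+\infty\}$. Then some $d\ne0$ satisfies $d\,g(x)\ge du$ for all $x\in S$ and $u\in U$. As $U$ is a cone containing $0$, this gives $d\in K$, a contradiction.

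If $\psi(0)=-\infty$, all the assertions are immediate. Otherwise $\psi$ has a subgradient $-\lambda$ at $0$, and so

$$f(x)+\lambda g(x)+V(u)-u\lambda\ge\psi(0)\quad\text{for all }x\in S,\ u\in U.$$

Scaling $u$ shows that $u\lambda\le V(u)$ on $U$, that is, $\lambda\in\Lambda$. Setting $u=0$ gives $q(\lambda)\ge\psi(0)$.

Q.E.D.

We turn to the geometry needed when $K\neq\{0\}$. A *flat* is a nonempty affine set. As in Klee [8], an *asymptote* of $\Lambda$ is a flat that is disjoint from $\Lambda$ but at distance zero from it. For $\mu\in\Lambda$ let

$$T(\mu)=\{t(\lambda-\mu)\mid t\ge0,\ \lambda\in\Lambda\},$$

with no closure taken. Call $\mu$ a *ray point* if $\mu=\lambda+d$ with $\lambda\in\Lambda$ and $0\ne d\in0^+\Lambda$. In that case $\pm d\in T(\mu)$.

We say that $\Lambda$ is **polyhedral at infinity** if it has no asymptote and $T(\mu)$ is a polyhedral cone at every ray point $\mu$. Polyhedra and compact convex sets have this property. So does $\{\lambda\in R^3_+\mid\lambda_1\le1,\ \lambda_3\ge\lambda_2^2\}$. The product of a disc and a half-line does not.

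Let $I=\{i\mid\lambda_i>0\text{ for some }\lambda\in\Lambda\}$ and $s=|I|$. Let $R^I$ be the subspace of vectors that vanish outside $I$. A *face* will mean a nonempty set $\{\lambda\in\Lambda\mid u\lambda=V(u)\}$ with $u\in U$. It is *full* if it contains a point with $\lambda_i>0$ for all $i\in I$. For instance, $\Lambda$ itself is a full face.

If $\Lambda$ is unbounded, let $\delta$ be the least dimension of an unbounded full face, and define

$$\rho=\rho(\Lambda)=\min\{k,\,s+1\}-\delta. \tag{8}$$

If $\Lambda$ is bounded, put $\rho=0$. In all cases $0\le\rho\le k-1$.

The next lemma uses successive separation, a device familiar from semispaces [7] and from facial reduction [3].

**Lemma 3:** Suppose that $\Lambda$ has no asymptote, and let $C$ be a convex set disjoint from $\Lambda$. Then $C$ is disjoint from $\lambda^0+T(\lambda^0)$ for some $\lambda^0\in\Lambda$.

**Proof:** We prove the following for each flat $M$ that meets $\Lambda$, by induction on $\dim M$: there is $\lambda^0\in\Lambda\cap M$ such that

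$$\lambda^0+t(\lambda-\lambda^0)\notin C\quad\text{for all }t\ge0,\ \lambda\in\Lambda\cap M.$$

The lemma is the case $M=R^k$.

If $C\cap M=\emptyset$, as happens when $\dim M=0$, any point of $\Lambda\cap M$ will do. Otherwise, separation within $M$ gives a linear function $a$, not constant on $M$, with

$$\gamma:=\sup_{\lambda\in\Lambda\cap M}a\lambda\le\inf_{c\in C\cap M}ac.$$

The flat $M'=\{\lambda\in M\mid a\lambda=\gamma\}$ has smaller dimension. It is at distance zero from $\Lambda$, so it meets $\Lambda$. Let $\lambda^0$ be the point supplied by induction for $M'$.

Suppose $c=\lambda^0+t(\lambda-\lambda^0)\in C$, with $t\ge0$ and $\lambda\in\Lambda\cap M$. Then $t>0$, $c\in M$, and

$$\gamma\le ac=\gamma+t(a\lambda-\gamma)\le\gamma.$$

Hence $\lambda\in M'$, contrary to the choice of $\lambda^0$.

Q.E.D.

The number (8) enters through the following lemma. We write $e^i$ for the unit vectors, and $\bar e=\sum_{i\notin I}e^i$.

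**Lemma 4:** Let $\mu$ be a ray point at which $T=T(\mu)$ is polyhedral. Put

$$N=\{u\mid uy\le0\text{ for all }y\in T\}=\{u\mid V(u)=u\mu\},\qquad Z=\{i\mid\mu_i=0\}.$$

There are finitely many sets $G_1,\dots,G_n\subseteq N$, each of at most $\rho$ vectors, such that every $u\in N$ is a nonnegative combination of the members of a single $G_l$ and the vectors $-e^i$, $i\in Z$.

**Proof:** The cone $N$ is polyhedral, and it contains $\pm e^i$ for $i\notin I$. Let $G$ be a finite set generating $N\cap R^I$. Take as the $G_l$ all subsets of $G$ with at most $s-\delta$ members, adjoining $\bar e$ to each of them if $s<k$. By (8), $|G_l|\le\rho$.

Every vector in $N$ is the sum of a vector in $N\cap R^I$ and a vector $w$ that vanishes on $I$. For large $t$,

$$w=t\bar e+\sum_{i\notin I}(t-w_i)(-e^i)$$

is a nonnegative combination, and each $i\notin I$ belongs to $Z$. It therefore suffices to treat $u\in N\cap R^I$.

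Consider the vectors $\theta=(\theta_i)_{i\in Z\cap I}\ge0$ for which $u+\sum\theta_ie^i\in N$. They form a closed set containing $0$. This set is bounded: if $\lambda^*\in\Lambda$ is positive on $I$, then $\sum\theta_i\lambda^*_i\le u(\mu-\lambda^*)$. Choose $\theta$ in this set to maximize $\sum\theta_i$, and put

$$v=u+\sum_{i\in Z\cap I}\theta_ie^i,\qquad F=\{\lambda\in\Lambda\mid v\lambda=v\mu\}.$$

Then $F$ is a face. Since $\pm d\in T$ for some nonzero $d\in0^+\Lambda$, we have $vd=0$, and so $F$ is unbounded.

We claim that $F$ is full. If not, by convexity some coordinate $i\in I$ vanishes on all of $F$. As $\mu\in F$, we have $i\in Z\cap I$. Each of the finitely many generators of $T$ has the form $y=t(\lambda-\mu)$ with $t>0$ and $\lambda\in\Lambda$. Either $vy<0$, or else $\lambda\in F$ and $y_i=0$. Hence $v+\epsilon e^i\in N$ for small $\epsilon>0$, contrary to the choice of $\theta$. This proves the claim, and so $\dim F\ge\delta$.

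By Carathéodory's theorem, $v$ is a combination, with positive coefficients, of linearly independent members of $G$. Each of these is nonpositive on $F-\mu$, and $v$ vanishes there, so each of them vanishes there. These members and $F-\mu$ all lie in $R^I$. Hence there are at most $s-\dim F\le s-\delta$ of them, and $u=v+\sum\theta_i(-e^i)$ has the required form.

Q.E.D.

**Theorem 1:** Let $\Lambda$ be polyhedral at infinity. Then $L^*=J_\rho$ for every program. More precisely:

(a) If $K=\{0\}$, in particular if $\Lambda$ is bounded, then (1) holds and $L^*$ is attained.

(b) If $K\ne\{0\}$, there are $u^1,\dots,u^\rho\in U$ with

$$L^*=\Phi(0;u^1,\dots,u^\rho)=\sup\{q(\lambda)\mid\lambda\ge0,\ u^j\lambda\le V(u^j),\ 1\le j\le\rho\}. \tag{9}$$

**Proof:** By (7) and Lemma 2, only (b) needs proof. Let $0\ne d\in K$ and

$$C=\{\lambda\ge0\mid q(\lambda)>L^*\}.$$

The set $C$ is convex and disjoint from $\Lambda$. Because $d\in K$, we have $q(\lambda+td)\ge q(\lambda)$ for $\lambda\ge0$ and $t\ge0$. Thus both $C$ and $\Lambda$ are carried into themselves by adding $td$ with $t\ge0$. It follows that $C+Rd$ is also disjoint from $\Lambda$.

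Apply Lemma 3 to $C+Rd$ to obtain $\lambda^0$, and set $\mu=\lambda^0+d$. This is a ray point, so $T=T(\mu)$ is polyhedral. Since $\mu+T\subseteq\lambda^0+T(\lambda^0)+Rd$, we have

$$C\cap(\mu+T)=\emptyset. \tag{10}$$

Take $G_1,\dots,G_n$ from Lemma 4, and put

$$Q_l=\{\lambda\ge0\mid u(\lambda-\mu)\le0\text{ for all }u\in G_l\}\supseteq\Lambda.$$

Suppose that every $Q_l$ contains a point $c^l\in C$. By (10), the convex hull of $c^1-\mu,\dots,c^n-\mu$ is a polytope disjoint from the closed convex cone $T$. Strong separation gives $u\in N$ with

$$u(c^l-\mu)>0\quad\text{for all }l. \tag{11}$$

For some $l$, this $u$ is a nonnegative combination of the members of $G_l$ and the vectors $-e^i$, $i\in Z$. All of these are nonpositive at $c^l-\mu$, because $c^l\in Q_l$. This contradicts (11).

Hence some $Q_l$ misses $C$, and the supremum of $q$ over this $Q_l$ is $L^*$. List $G_l$ as $u^1,\dots,u^\rho$, adding zero vectors if necessary. Since $V(u^j)=u^j\mu$, equation (6) gives (9).

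Q.E.D.

**Corollary 1:** Suppose that $\Lambda=\{\lambda\ge0\mid A\lambda\le b\}$ contains a strictly positive vector. For each program, either (1) holds with $L^*$ attained, or all but at most $\rho$ rows of $A\lambda\le b$ can be deleted without changing $L^*$.

**Proof:** Here $s=k$. In case (b), Farkas' lemma allows us to take for $G$, in Lemma 4, the rows of $A$ that are tight at $\mu$, together with the vectors $-e^i$, $i\in Z$. Each $Q_l$ is then defined by $\lambda\ge0$ and at most $\rho$ of the original rows.

Q.E.D.

The perturbation $\beta e$ cannot be omitted from (3) for any unbounded $\Lambda$. To see this, take

$$S=\{(x,y,z)\ge0\mid y\le1,\ y^2\le xz\},\qquad f=1-y,\qquad g=ze,$$

a variant of the example in [1, Section 2]. Then $q\equiv0$. Every $w\in U$ has a nonpositive coordinate, since $wd\le0$ for some nonzero $d\ge0$. So either $p(w)=+\infty$, or else $w\ge0$, $p(w)=1$ and $V(w)\ge0$. As $V$ is sublinear, the expression in braces in (3) is at least $1$ when $\beta=0$. In particular, (1) holds for all programs only if $\Lambda$ is bounded.

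We next show that $\rho$ cannot be lowered for any $\Lambda$ polyhedral at infinity. Call a program *conic* if $f$ and $g$ are affine and $S$ is a subset of a Euclidean space defined by finitely many linear and second-order cone constraints. Chains of quadratic inequalities like the one below are familiar from worst-case examples for facial reduction; see [10] and its references.

**Lemma 5:** Let $M\subseteq R^k$ be a flat, let $h=(h_1,\dots,h_m):R^k\to R^m$ be affine with $m\ge1$, and let $c_0\ge\dots\ge c_m$ be real. There is a conic program with $v(P)\le c_0$ such that, for $\lambda\ge0$:

(a) $q(\lambda)=-\infty$ if $\lambda\notin M$, or if the first nonzero entry of $h(\lambda)$ is negative;

(b) $q(\lambda)=c_m$ if $\lambda\in M$ and $h(\lambda)=0$;

(c) $q(\lambda)\le c_{i-1}$ if $\lambda\in M$ and the first nonzero entry of $h(\lambda)$ is $h_i(\lambda)>0$. Equality holds once $e\lambda$ exceeds a threshold that depends on $\lambda$ only through $h(\lambda)$.

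**Proof:** Write $M=\{\lambda\mid B\lambda=b'\}$ and $\Delta_j=c_{j-1}-c_j\ge0$. Let $S$ consist of the points $(w,x,y,z)$, with $w$ unrestricted, $x,y\in R^m_+$ and $z\in R_+$, that satisfy

$$y_j\le1,\quad y_j^2\le zx_j\quad(1\le j\le m),\qquad x_{j+1}^2\le zx_j\quad(1\le j<m). \tag{12}$$

Define $f$ and $g$ by the following identity in $\lambda$:

$$f+\lambda g=c_0-\sum_j\Delta_jy_j+\sum_jx_jh_j(\lambda)+z\,e\lambda+w(B\lambda-b'). \tag{13}$$

At the origin $g=0$ and $f=c_0$. So the program is consistent, and $v(P)\le c_0$.

If $\lambda\notin M$, varying $w$ gives $q(\lambda)=-\infty$. Now let $\lambda\in M$. Let $i$ be the first index with $h_i(\lambda)\ne0$, and put $i=m+1$ if there is none.

Choose any $z>0$. Set $y_j=1$ for $j<i$, $y_j=0$ for $j\ge i$, and $x_j=0$ for $j>i$. If $i\le m$, let $x_i\ge0$ be arbitrary. We can then satisfy (12) by choosing $x_{i-1},\dots,x_1$ successively large enough. The value of (13) is

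$$c_{i-1}+x_ih_i(\lambda)+z\,e\lambda,$$

with the middle term absent if $i=m+1$. This proves (a) and the upper bounds in (b) and (c). The lower bound in (b) follows from $y_j\le1$.

To finish (c), put $H=\sum_j(\Delta_j+|h_j(\lambda)|)$ and $\eta=h_i(\lambda)/H\in(0,1]$. We have $\sqrt{zx_j}\le\eta x_j+z/\eta$. By induction on $j$, at every point of $S$ the numbers $x_j$ $(j>i)$ and $y_j$ $(j\ge i)$ are therefore at most $\eta x_i+mz/\eta$. Hence (13) is at least

$$c_{i-1}+(h_i(\lambda)-H\eta)x_i+(e\lambda-Hm/\eta)z.$$

The coefficient of $x_i$ is zero. So this is at least $c_{i-1}$ whenever $e\lambda\ge Hm/\eta$.

Q.E.D.

**Theorem 2:** Let $\Lambda$ be polyhedral at infinity, and let $c_0\ge c_1\ge\dots\ge c_\rho$ be any real numbers. There is a conic program with

$$v(P)=v(D)=c_0,\qquad J_r=c_r\quad(0\le r\le\rho),\qquad L^*=c_\rho.$$

**Proof:** If $\rho=0$, take $S=R$, $f\equiv c_0$ and $g\equiv0$.

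Otherwise, let $F$ be an unbounded full face of dimension $\delta$, and let $d\ne0$ be a recession direction of $F$. Obtain $\mu$ by adding $d$ to a relative interior point of $F$. Then $\mu$ is a ray point in the relative interior of $F$, and $\mu_i>0$ for all $i\in I$.

The cone $T=T(\mu)\subseteq R^I$ is polyhedral. Its lineality space is $W=\operatorname{span}(F-\mu)$. Indeed, $W\subseteq T$ because $\mu$ is relatively interior to $F$. Conversely, if $\pm y\in T$, then $\mu\pm\epsilon y\in\Lambda$ for small $\epsilon>0$, and both points must lie in the face $F$.

Consequently, with $N$ as in Lemma 4, the cone $N\cap R^I$ spans the orthogonal complement of $W$ in $R^I$. This complement has dimension $s-\delta$. Choose a basis of it from $N\cap R^I$, and place $\bar e$ in front of the basis if $s<k$. We obtain linearly independent vectors $a^1,\dots,a^\rho\in N$. They satisfy $V(a^j)=a^j\mu$ and $a^jd=0$.

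Use the program of Lemma 5 with $M=R^k$, $m=\rho$ and $h_j(\lambda)=a^j(\lambda-\mu)$.

If $\lambda\ge0$ and $h_1(\lambda),\dots,h_r(\lambda)\le0$, that lemma gives $q(\lambda)\le c_r$. By (6),

$$J_r\le\Phi(0;a^1,\dots,a^r)\le c_r\qquad(0\le r\le\rho).$$

Also $q(\mu)=c_\rho$. Hence $L^*=J_\rho=c_\rho$ by (7).

Now let $r<\rho$ and $u^0,\dots,u^r\in U$. The span of $a^1,\dots,a^{r+1}$ contains a vector $y\ne0$ with $u^jy=0$ for $1\le j\le r$. The numbers $a^1y,\dots,a^{r+1}y$ are not all zero. Changing the sign of $y$ if necessary, we make the first nonzero one positive. If $s<k$, then $a^1=\bar e$, and each coordinate of $y$ outside $I$ equals $a^1y/(k-s)\ge0$.

Therefore, for small $\tau>0$ and all $t\ge0$, the vector

$$\lambda=\mu+\tau y+td$$

is nonnegative. Since $u^jd\le0$ for all $j$, it satisfies

$$u^j\lambda\le V(u^j)\quad(1\le j\le r),\qquad V(u^0)-u^0\lambda\ge-\tau u^0y.$$

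Moreover $h(\lambda)$ does not depend on $t$, while $e\lambda\to+\infty$ as $t\to+\infty$. Lemma 5(c) gives $q(\lambda)\ge c_r$ for large $t$. By (5),

$$\Phi(u^0;u^1,\dots,u^r)\ge c_r-\tau u^0y.$$

Letting $\tau\searrow0$, we obtain $J_r\ge c_r$.

Finally, $c_0=J_0\le v(D)\le v(P)\le c_0$.

Q.E.D.

Thus, for $\Lambda$ polyhedral at infinity, a sequence of real numbers occurs as $(J_0,J_1,\dots)$ for some program exactly when it is nonincreasing and is constant from index $\rho$ on.

## Section 2: $\Lambda$ may be any closed convex set

We now show that the hypothesis of Section 1 is necessary. We use a theorem of Mirkil [11]: a closed convex cone in $R^k$ is polyhedral if its image under every linear map is closed.

**Lemma 6:** Suppose that $\Lambda$ is not polyhedral at infinity. Then there are a nonzero $d\in0^+\Lambda$, a flat $M$ with $M+Rd=M$, and a real affine function $h$ constant along $d$, such that

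$$C=\{\lambda\in M\mid h(\lambda)>0\}$$

misses $\Lambda$ but meets every polyhedron containing $\Lambda$.

**Proof:** First suppose that $\Lambda$ has an asymptote $M$. Choose $\lambda^n\in\Lambda$ whose distances to $M$ tend to zero. Both sets are closed and they are disjoint, so $\|\lambda^n\|\to\infty$. Any limit point $d$ of $\lambda^n/\|\lambda^n\|$ lies in $0^+\Lambda$ and is parallel to $M$. Take $h\equiv1$. Disjoint nonempty polyhedra are at positive distance, so $C=M$ meets every polyhedron containing $\Lambda$.

In the remaining case, $T=T(\mu)$ is not polyhedral at some ray point $\mu$. Let $d\in0^+\Lambda$ be nonzero with $\pm d\in T$. There is a linear map $B$ for which $BT$ is not closed. If $T$ is closed, this is Mirkil's theorem. If it is not, the identity map serves.

We may assume that $Bd=0$. Indeed, let $\pi$ be the orthogonal projection with kernel $R(Bd)$. Then $BT=\pi^{-1}(\pi BT)$, so $\pi BT$ is not closed either, and $\pi B$ can replace $B$.

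Choose $y$ in the closure of $BT$ but not in $BT$. Then $y\neq0$. Put

$$M=\{\lambda\mid B(\lambda-\mu)\in Ry\},\qquad h(\lambda)=y\cdot B(\lambda-\mu).$$

The set $C$ consists of those $\lambda$ for which $B(\lambda-\mu)$ is a positive multiple of $y$. It misses $\Lambda$, because $y\notin BT$.

Let $Q\supseteq\Lambda$ be a polyhedron. As $\mu\in Q$, the cone generated by $Q-\mu$ is polyhedral. Its image under $B$ is closed and contains $BT$, so it contains $y$. Hence $Q$ meets $C$.

Q.E.D.

**Theorem 3:** Let $\Lambda\subseteq R^k_+$ be nonempty, closed and convex, and let $r\ge0$ be an integer. The following are equivalent:

(a) $L^*=J_r$ for every program;

(b) $L^*=J_r$ for every conic program;

(c) $\Lambda$ is polyhedral at infinity and $r\ge\rho(\Lambda)$.

If $r\ge1$, the equivalence remains true when $u^0$ is fixed at $0$ in (4).

If $\Lambda$ is not polyhedral at infinity, there is a single conic program with $L^*\le0$ and $J_n=1$ for all $n\ge0$.

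**Proof:** We begin with the last assertion. Take $d$, $M$, $h$ and $C$ from Lemma 6. Use the program of Lemma 5 with $m=1$, $c_0=1$ and $c_1=0$. Since $C$ misses $\Lambda$, we have $L^*\le0$.

Given $u^0,\dots,u^n\in U$, the polyhedron

$$\{\lambda\ge0\mid u^j\lambda\le V(u^j),\ 0\le j\le n\}$$

contains $\Lambda$, and so contains some $\lambda\in C$. It also contains $\lambda+td$ for all $t\ge0$. By Lemma 5(c), $q(\lambda+td)=1$ for large $t$. Then (5) gives $\Phi(u^0;u^1,\dots,u^n)\ge1$. Hence $1\le J_n\le v(D)\le v(P)\le1$.

Now (c) implies (a) by Theorem 1 and (7), and (a) trivially implies (b). Suppose (b) holds. By what was just proved, $\Lambda$ is polyhedral at infinity. Theorem 2, with a strictly decreasing sequence $c_0,\dots,c_\rho$, then shows that $r\ge\rho$.

Finally, let $r\ge1$ and fix $u^0=0$. This can only raise the infimum in (4), so (c) is still necessary. It is also still sufficient. If $K\ne\{0\}$, use (9). If $K=\{0\}$, use (1) together with $\Phi(0;u)\le V(u)+p(u)$.

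Q.E.D.

**Corollary 2:** Let $\Lambda=\{\lambda\ge0\mid A\lambda\le b\}$ be nonempty. Then $L^*=J_{k-1}$ for every program. Formula (2) holds for every program if and only if $\rho(\Lambda)\le1$, and this is always so when $k\le2$.

**Proof:** A polyhedron is polyhedral at infinity, and $\rho\le k-1$. Formula (2) is the case $r=1$, $u^0=0$ of Theorem 3.

Q.E.D.

For instance, impose the bounds $\lambda_i\le1$ on exactly $m$ of the $k$ multipliers. If $m=k$, then $\rho=0$. If $m<k$, the smallest full face has dimension $k-m$ and is unbounded, so $\rho=m$. Thus the bound $k-1$ is attained, and for each $k\ge3$ there is a polyhedron for which (2) fails. The smallest instance can be checked directly.

**Example.** Let $\Lambda=\{\lambda\in R^3_+\mid\lambda_1\le1,\ \lambda_2\le1\}$, and take

$$S=\{(x_1,x_2,y,z)\ge0\mid y\le1,\ y^2\le zx_2,\ x_2^2\le zx_1\},$$

$$f=1-y-x_1-x_2,\qquad g=(x_1,x_2,z).$$

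Only the origin is feasible, so $p(0)=1$. For $\lambda\in\Lambda$, the points $(z^{-3},z^{-1},1,z)$ with $z\searrow0$ show that $q(\lambda)\le0$. Also $q(1,1,0)=0$. Hence $L^*=0$.

Here $U=\{u\mid u_3\le0\}$, and $V(u)=u_1^++u_2^+$ on $U$, where $u_i^+=\max\{u_i,0\}$. Fix $u\in U$. At a point of $S$ with $g\le\alpha u+\beta e$, we have $z\le\beta$ and

$$\alpha V(u)+f=1-y-2\beta+\sigma_1+\sigma_2,\qquad\text{where }\sigma_i=\alpha u_i^++\beta-x_i\ge0.$$

Suppose that this value stays below $1-\epsilon$, for some $\epsilon>0$, along a sequence of such points with $\beta\searrow0$. Then $\sigma_1$ and $\sigma_2$ are bounded, and eventually $y\ge\epsilon/2$. Hence $x_2\ge y^2/\beta\to\infty$ and $x_1/x_2\ge x_2/\beta\to\infty$.

On the other hand, $x_i-\alpha u_i^+$ is bounded for $i=1,2$. Since $x_2\to\infty$, we must have $u_2>0$ and $\alpha\to\infty$. So $x_1/x_2\to u_1^+/u_2$, a contradiction.

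The right side of (2) is therefore at least $1$, and it is at most $p(0)=1$. Thus it equals $1$, while $L^*=0$.

The step that fails in [1] is Lemma 2 of that report. Its proof assumes that a polyhedron disjoint from a closed convex set lies in a closed half-space disjoint from that set. The well-known example of the line $\{\lambda_1=0,\ \lambda_2=1\}$ and the cone $\{\lambda_2^2\le\lambda_1\lambda_3,\ \lambda_1\ge0,\ \lambda_3\ge0\}$ in $R^3$ shows that this need not be so. The results of [1] on polytopes do not use that lemma.

## References

1. C. E. Blair and R. G. Jeroslow, "Lagrange Dual Problems with Linear Constraints on the Multipliers," Management Sciences Research Report No. 419, Carnegie-Mellon University, June 1978.

2. J. M. Borwein, R. S. Burachik, and L. Yao, "Conditions for Zero Duality Gap in Convex Programming," arXiv:1211.4953.

3. J. M. Borwein and H. Wolkowicz, "Regularizing the Abstract Convex Program," *Journal of Mathematical Analysis and Applications*, vol. 83, 1981, pp. 495-530.

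4. E. Ernst and M. Volle, "Zero Duality Gap for Convex Programs: A Generalization of the Clark-Duffin Theorem," *Journal of Optimization Theory and Applications*, vol. 158, 2013, pp. 668-686.

5. F. Glover, "Surrogate Constraint Duality in Mathematical Programming," *Operations Research*, vol. 23, 1975, pp. 434-451.

6. H. J. Greenberg and W. P. Pierskalla, "Surrogate Mathematical Programming," *Operations Research*, vol. 18, 1970, pp. 924-939.

7. V. Klee, "The Structure of Semispaces," *Mathematica Scandinavica*, vol. 4, 1956, pp. 54-64.

8. V. Klee, "Asymptotes and Projections of Convex Sets," *Mathematica Scandinavica*, vol. 8, 1960, pp. 356-362.

9. V. Klee, "Maximal Separation Theorems for Convex Sets," *Transactions of the American Mathematical Society*, vol. 134, 1968, pp. 133-147.

10. B. F. Lourenço, M. Muramatsu, and T. Tsuchiya, "Facial Reduction and Partial Polyhedrality," arXiv:1512.02549.

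11. H. Mirkil, "New Characterizations of Polyhedral Cones," *Canadian Journal of Mathematics*, vol. 9, 1957, pp. 1-4.

12. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
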